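\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}

\title{The earliest threshold for the symmetric perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how early the symmetric binary perceptron, with Gaussian disorder and fixed margin, can be made unsatisfiable by choosing the constraints. Among $\lfloor\lambda n\rfloor$ constraints, with $\lambda$ fixed and above the capacity $\alpha_c$, the smallest unsatisfiable subsystem has size $\alpha_cn-(c+o(1))\sqrt n$ with high probability, where $c$ is an explicit multiple of the ground state energy of a mixed spin glass. For online selection from a fixed number of candidates per step, we find the optimal constant in closed form.
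\end{abstract}
\maketitle

\section{Introduction}

The margin $\kappa>0$ is a constant in all that follows. Sah and Sawhney \cite{SS23} showed that independent Gaussian constraints make the symmetric perceptron unsatisfiable at time $\alpha_cn+O(1)$, and found the limit law. We ask how much sooner this can happen if an adversary chooses which constraints come first.

\begin{definition}
For a matrix $M$ with $n$ columns, let $M_I$ be the submatrix with rows in $I$, and let
\[S(M)=\{x\in\{\pm1\}^n:\|Mx\|_\infty\le\kappa\sqrt n\}.\]
The \emph{threshold} $\tau(M)$ is the least $m$ with $S(M_{[m]})=\emptyset$. The \emph{earliest threshold} $\tau_{\min}(M)$ is the minimum of $\tau$ over all orderings of the rows. Equivalently, it is the least $|I|$ with $S(M_I)=\emptyset$.
\end{definition}

\begin{definition}
For $Z\sim\mc N(0,1)$ put
\[p=\PP[|Z|\le\kappa],\quad\alpha_c=\frac{\log2}{\log(1/p)},\quad\chi=\E[Z^2\mid|Z|\le\kappa]-1,\quad\beta=\frac{\chi\sqrt{\alpha_c}}2,\]
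and $\xi(t)=-\frac12\log(1-\chi^2t)$. For $\lambda>\alpha_c$, let $\mc H$ be the centered Gaussian field on the $\lfloor\alpha_cn\rfloor$-element subsets of $[\lfloor\lambda n\rfloor]$ with $\E\mc H(I)\mc H(J)=\xi(|I\cap J|/n)$. Its \emph{ground state energy} is
\[\ms E(\lambda)=\lim_{n\to\infty}n^{-1/2}\,\E\max_I\mc H(I).\]
\end{definition}

It is known that $4\beta^2<1$ (Lemma \ref{lem:shape}). The number $\xi(\alpha_c)$ is the variance of the Gaussian variable in the limit law of \cite{SS23}. Proposition \ref{prop:ground} shows that $\ms E(\lambda)$ exists and is positive, and that $\ms E(\lambda)\sim\sqrt{2\alpha_c\xi(\alpha_c)\log\lambda}$ as $\lambda\to\infty$.

\begin{theorem}\label{thm:offline}
Fix $\lambda>\alpha_c$ and let $G$ be a $\lfloor\lambda n\rfloor\times n$ matrix of independent standard Gaussians. Then, in probability,
\[\frac{\alpha_cn-\tau_{\min}(G)}{\sqrt n}\longrightarrow\frac{\ms E(\lambda)}{\log(1/p)}.\]
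\end{theorem}

Now suppose that $d$ independent standard Gaussian vectors are offered at each step. An \emph{online rule} keeps one of them without seeing later steps, and $\tau$ is the threshold of the kept sequence. Let $\mathfrak m_d$ be the expected maximum of $d$ independent standard normals.

\begin{theorem}\label{thm:online}
Fix $d\ge2$ and $\eps>0$, and let
\[\ms E_d=\mathfrak m_d\int_0^{\alpha_c}\sqrt{\xi'(t)}\,dt=\frac{\sqrt2\,\mathfrak m_d}{|\chi|}\Big(1-\sqrt{1-4\beta^2}\Big).\]
Every online rule has $\tau\ge\alpha_cn-(\ms E_d+\eps)\sqrt n/\log(1/p)$ with probability $1-o(1)$. Some randomized online rule has $\tau\le\alpha_cn-(\ms E_d-\eps)\sqrt n/\log(1/p)$ with probability $1-o(1)$.
\end{theorem}

Both theorems rest on a criterion for satisfiability that survives a union bound over $e^{O(n)}$ subsystems. Write $m_y=\lfloor\alpha_cn-y\sqrt n/\log(1/p)\rfloor$, so that $m_y$ constraints have $\Theta(e^{y\sqrt n})$ solutions in expectation.

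\begin{definition}
Given $M$, let $\widetilde M=M+\mathrm iM'$, where $M'$ is a standard Gaussian matrix of the same shape. Averaging over $M'$, define the real polynomials
\[P_k(M)=\E_{M'}\big[(\widetilde M^T\widetilde M/n)^k\big],\qquad Y_K(M)=\sum_{k=1}^K\frac{\chi^k}{2k}\tr P_k(M).\]
\end{definition}

This is a rotation-invariant form of the weighted cycle count in \cite{ALS21,SS23}.

\begin{theorem}\label{thm:criterion}
Fix $y,\eps,C>0$. For every sufficiently large fixed $K$ and all large $n$, an $m_{y+\eps}\times n$ standard Gaussian matrix $G$ satisfies
\[\PP\big[S(G)=\emptyset\text{ and }Y_K(G)\ge-y\sqrt n\big]\le e^{-Cn}.\]
\end{theorem}

\subsection{Previous work}
The model is due to Aubin, Perkins, and Zdeborov\'a \cite{APZ19}. Its sharp threshold was proved by Abbe, Li, and Sly \cite{ALS21} and by Perkins and Xu \cite{PX21}. Altschuler \cite{Alt22} bounded the window by $O(\log n)$, with polynomially small failure probability, and Sah and Sawhney \cite{SS23} reduced it to $O(1)$. That cycle counts govern the fluctuations of the number of solutions goes back to \cite{ALS21}. Recently Du, Gong, Huang, and Li \cite{DGHL26} explained these fluctuations through a spherical Hopfield model, for general even activations and up to criticality. These descriptions hold for typical disorder, whereas a selected subsystem may lie in an event of probability $e^{-\Theta(n)}$. Theorem \ref{thm:criterion} shows that the cycle counts still guarantee exact satisfiability in such events.

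For random $k$-SAT, Perkins \cite{Per15} showed that online choice can shift the threshold by a constant factor. Spin glass energies appear as second-order terms in the work of Dembo, Montanari, and Sen \cite{DMS17} on graph cuts. Limits such as $\ms E(\lambda)$ are the subject of Parisi-type formulas \cite{AC17,Pan05}, which we do not need.

\subsection{Spin glass and planting heuristic}
The subsystem $I$ should have about $2^np^{|I|}e^{Y_K(G_I)}$ solutions. The field $I\mapsto Y_K(G_I)$ has nearly the covariance of $\mc H$, so its minimum is about $-\ms E(\lambda)\sqrt n$. Online, each step can gain only $\mathfrak m_d$ standard deviations of the next increment. This explains both constants.

The difficulty is to exclude every other way of destroying the solutions. Concentration of measure boosts a second moment bound in the Sherrington--Kirkpatrick model \cite{Tal03}, but hard constraints give no Lipschitz function to apply it to. Instead we condition on the bad event and represent the conditioning as a F\"ollmer drift \cite{Fol85,Leh13}. We then try to plant a solution $x$ anyway, by cancelling the drift in the direction $x$. The resulting likelihood ratios are martingales, much as in Comets and Neveu \cite{CN95}, and we bound the second moment of their average. To show that the drift cannot align with the planted vector, we track Schatten norms of moment matrices, an idea taken from stochastic localization \cite{Eld13}. We find that planting can be obstructed only by a drop in $Y_K$.

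\subsection*{Organization}
Section \ref{sec:main} proves the three theorems from two inputs, Lemmas \ref{lem:Y} and \ref{lem:moments}. Section \ref{sec:prelim} proves the first input and an estimate for a single row. Section \ref{sec:moments} proves the second.

\subsection*{Notation}
Implied constants may depend on all fixed parameters, and $\widetilde O$ hides powers of $\log n$. We write $\hat x=x/\sqrt n$, $\ell=(\log n)^2$, and $\Ent$ for binary entropy. For a tuple of cube points we set $R_{ii'}=\langle\hat x_i,\hat x_{i'}\rangle$ and $\zeta_{ii'}=\sqrt nR_{ii'}$, and we drop the subscripts for a pair. The nuclear norm is $\|\cdot\|_1$. A matrix with $n$ columns and $O(n)$ rows is \emph{bounded} if its operator norm is at most $A\sqrt n$. The constant $A$ may grow from line to line, and is so large that a Gaussian matrix is unbounded with probability at most $e^{-C'n}$ for whatever constant $C'$ is needed. An event is \emph{negligible} if the probability that it occurs while the Gaussian matrix is bounded is $e^{-\Omega(n^{3/2})}$.

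\section{Proofs of the main theorems}\label{sec:main}

Fix $K$ and write $Y=Y_K$ and $\xi_K(t)=\sum_{k\le K}\chi^{2k}t^k/(2k)$. Let $G$ be an $N\times n$ standard Gaussian matrix with $N=O(n)$. For a fixed cube point $x$, decompose $G=G^\perp+h\hat x^T$ with $h=G\hat x$. The \emph{planted matrix} $G^I$ is obtained by conditioning $h_j$ to lie in $[-\kappa,\kappa]$ for $j\in I$.

\begin{lemma}\label{lem:Y}
Let $0\le k,l\le K$. The following hold uniformly in $I,J\subseteq[N]$, with $t=|I\cap J|/n$.
\begin{enumerate}
\item At bounded matrices, with constants polynomial in $A$, we have $\|P_k\|_\op\lesssim1$, $\|\nabla P_k[H]\|_\HS\lesssim\|H\|_\HS/\sqrt n$, and
\[|\nabla Y[H]|\lesssim\|H\|_1/\sqrt n\le\|H\|_\HS,\qquad|\nabla^2Y[H,H']|\lesssim\|H\|_\HS\|H'\|_\HS/n.\]
\item There are polynomial vector fields $\ms v_I$ with $\langle G,\ms v_I\rangle-\operatorname{div}\ms v_I=Y(G_I)$. At bounded matrices $\|\ms v_I\|_\HS\lesssim1$ and $\|\nabla\ms v_I\|_\op\lesssim1/n$. For bounded $G$ outside a negligible event,
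\begin{align*}
\Gamma_{IJ}:=\langle\ms v_I,\nabla Y(G_J)\rangle&=\xi_K(t)+O(n^{-1/4}),\\
\langle P_k(G_I),P_l(G_I)\rangle/n&=\one_{k=l}(|I|/n)^k+O(n^{-1/4}).
\end{align*}
\item Let $\bar Y_J=\E[Y(G_J)\mid G^\perp]$. For bounded $G^\perp$ outside a negligible event, with conditional probability $1-e^{-\Omega(n^{3/4})}$,
\[|Y(G^I_J)-\bar Y_J-\xi_K(t)|\le n^{-1/8},\qquad|\hat x^TP_k(G_J^I)\hat x-(\chi t)^k|\le n^{-1/8}.\]
Moreover $|Y(G^I_J)-\bar Y_J|\lesssim1$ whenever $G^I$ is bounded.
\item If $N/n\to\alpha_c$, then $Y(G)$ and $Y(G^{[N]})$ are asymptotically normal with variance $\xi_K(\alpha_c)$, and with means $0$ and $\xi_K(\alpha_c)$ respectively.
\end{enumerate}
\end{lemma}

\subsection{Offline selection}
Here $N=\lfloor\lambda n\rfloor$, the sets $I,J$ have size $m=\alpha_cn+O(\sqrt n)$, and $\theta=n^{3/5}$.

\begin{proposition}\label{prop:ground}
The limit $\ms E(\lambda)$ exists. If $\PP[Z\ge z]=\alpha_c/\lambda$, then
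\[\lambda\sqrt{\xi(\alpha_c)/\alpha_c}\;\E[Z\one_{Z\ge z}]\le\ms E(\lambda)\le\sqrt{2\xi(\alpha_c)\lambda\Ent(\alpha_c/\lambda)}.\]
Furthermore $\limsup_n|n^{-1/2}\E\min_IY(G_I)+\ms E(\lambda)|\to0$ as $K\to\infty$.
\end{proposition}
\begin{proof}
Changing the covariance of a Gaussian field on $e^{O(n)}$ points by at most $\delta$ changes its expected maximum by $O(\sqrt{\delta n})$. This follows from the Sudakov--Fernique inequality after adding independent noise.

Let $e_n=\sqrt n\,\E\max\mc H$. As in \cite{GT02}, split the ground set into two parts. Convexity of $\xi$ and Sudakov--Fernique give $e_{n_1+n_2}\ge e_{n_1}+e_{n_2}-O(\sqrt{n_1+n_2})$, the error coming from rounding. Hence $e_n/n$ converges \cite{dBE52}. The upper bound is the union bound. For the lower bound, use $\xi(t)\le t\xi(\alpha_c)/\alpha_c$ to compare $\mc H$ with a multiple of $\sum_{j\in I}Z_j$, where the $Z_j$ are independent standard normals.

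Let $\mc H_K$ be the Gaussian field on $m$-sets with covariance $\xi_K$, independent of $G$. By the first paragraph, applied to fields indexed by nested pairs of sets, it suffices to compare $\mathbf Y=(Y(G_I))_I$ with $\mc H_K$. We interpolate as in \cite{NPV14}. The function $f(\mathbf y)=-\theta^{-1}\log\sum_Ie^{-\theta y_I}$ is within $N/\theta$ of $\min\mathbf y$, and $\sum_{I,J}|\partial_{IJ}f|\le2\theta$. Gaussian integration by parts and Lemma \ref{lem:Y}(2) give
\[\Big|\frac d{dt}\E f(\sqrt t\,\mathbf Y+\sqrt{1-t}\,\mc H_K)\Big|\le\theta\,\E\max_{I,J}|\Gamma_{IJ}-\xi_K(|I\cap J|/n)|\lesssim\theta n^{-1/4}.\]
Both errors are $o(\sqrt n)$.
\end{proof}

By Lemma \ref{lem:Y}(1), $\min\mathbf Y$ is $O(1)$-Lipschitz on the convex set of bounded matrices. So on that set it has sub-Gaussian fluctuations of order one.

\begin{proposition}\label{prop:first}
The probability that $S(G_I)\ne\emptyset$ for every $m$-set $I$ is at most
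\[2^np^m\exp\big(\E\min\mathbf Y+o(\sqrt n)\big)+o(1).\]
\end{proposition}
\begin{proof}
Let $\Theta_I(\mathbf y)=e^{-\theta y_I}/\sum_Je^{-\theta y_J}$ and $\boldsymbol\xi_I=(\xi_K(|I\cap J|/n))_J$. Write $\E_b$ for expectation restricted to the event that the matrix is bounded. The event in question implies $\sum_I\Theta_I(\mathbf Y)|S(G_I)|\ge1$. So its probability is at most
\[2^np^m\sum_I\E_b\,\Theta_I(\mathbf Y(G^I))+o(1).\]

Condition on a $G^\perp$ as in Lemma \ref{lem:Y}(3), and put $\mathbf y^0=\bar{\mathbf Y}+\boldsymbol\xi_I$. Let $\mathbf y$ be either $\mathbf Y(G^I)$ or $\mathbf Y(G)+\boldsymbol\xi_I$. On the bounded event $\|\mathbf y-\mathbf y^0\|_\infty\lesssim1$, so $\Theta_I(\mathbf y)\le e^{O(\theta)}\Theta_I(\mathbf y^0)$. By Lemma \ref{lem:Y}(3) and Markov's inequality, the following holds with conditional probability $1-e^{-\Omega(n^{3/4})}$. The coordinates with $|y_J-y_J^0|>n^{-1/8}$ exclude $I$ and have total $\Theta(\mathbf y^0)$-weight $e^{-\Omega(n^{3/4})}$. In that case $\Theta_I(\mathbf y)=e^{o(\sqrt n)}\Theta_I(\mathbf y^0)$. Therefore
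\[\E_b\,\Theta_I(\mathbf Y(G^I))\le e^{o(\sqrt n)}\,\E_b\,\Theta_I(\mathbf Y(G)+\boldsymbol\xi_I)+e^{-\Omega(n^{3/2})}.\]

Next change variables to $G'=G+\ms v_I(G)$, as in Ramer's formula \cite{Ram74}. On bounded matrices this map is injective, and its Jacobian is $\exp(\operatorname{div}\ms v_I+O(1))$ because the dimension is $O(n^2)$. So it sends Gaussian measure to a measure with Gaussian density at most $O(e^{Y(G'_I)})$. Outside a negligible event, $\mathbf Y(G')=\mathbf Y(G)+\boldsymbol\xi_I+O(n^{-1/4})$ in every coordinate. Hence the last expectation is at most $e^{o(\sqrt n)}\E_b[e^{Y(G_I)}\Theta_I(\mathbf Y)]+e^{-\Omega(n^{3/2})}$.

Finally, H\"older's inequality gives $\sum_Ie^{y_I}\Theta_I(\mathbf y)\le2^{N/\theta}e^{\min\mathbf y}$, and $\E_be^{\min\mathbf Y}\lesssim e^{\E\min\mathbf Y}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:offline}]
Write $\ms E=\ms E(\lambda)$, fix $0<\eps<\ms E$, and take $K$ large. For $m=m_{\ms E+2\eps}$, with high probability every $m$-set has $Y(G_I)\ge-(\ms E+\eps)\sqrt n$. Theorem \ref{thm:criterion} with $C=\lambda$ and a union bound give $\tau_{\min}>m$. For $m=m_{\ms E-\eps}$, the bound in Proposition \ref{prop:first} is $o(1)$, so $\tau_{\min}\le m$ with high probability.
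\end{proof}

\subsection{Online selection}
\begin{proof}[Proof of Theorem \ref{thm:online}]
Let $G$ contain the $dm$ vectors offered in the first $m$ steps, where $m=\alpha_cn+O(\sqrt n)$. For a matrix $M$ with $j$ rows set
\[\ms A_M=\frac12\sum_{k=1}^K\chi^kP_{k-1}(M),\qquad Q_M(g)=g^T\ms A_Mg-\tr\ms A_M,\qquad\sigma_j^2=n\xi_K'(j/n).\]
Call $M$ \emph{regular} if it is bounded and $2\|\ms A_M\|_\HS^2=\sigma_j^2+O(n^{3/4})$. By Lemma \ref{lem:Y}(2), with high probability all row submatrices of $G$ are regular. For regular $M$ and standard Gaussian $g$, the \emph{score} $Q_M(g)/\sigma_j$ is asymptotically standard normal, since $\|\ms A_M\|_\op\lesssim1$.

Appending $g$ to $M$ adds $zz^T/n$ to $\ms W=\widetilde M^T\widetilde M/n$, where $z=g+\mathrm ig'$. This changes $\tr\ms W^k$ by $kz^T\ms W^{k-1}z/n$ plus products of at least two factors $z^T\ms W^lz/n$. Each factor is $O(n^{-1/2})$ in every fixed $L^q$. So $Y$ changes by $Q_M(g)/n$ plus an error that is $O(1/n)$ in $L^2$.

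Under any rule, while $M$ is regular, the increment of $Y$ thus has conditional mean at least $-(\mathfrak m_d+o(1))\sigma_j/n$ and conditional variance $O(1/n)$. Hence $Y\ge-(\ms E_d+o(1))\sqrt n$ at step $m$ with high probability. Theorem \ref{thm:criterion} and a union bound over the $d^m$ possible selections prove the first assertion.

For the second, fix a large $\vartheta$ and keep each candidate with probability proportional to $\exp(-\vartheta\cdot\text{score})$. Given $M$, the kept vector has density $\phi(Q_M(g)/\sigma_j)$ relative to the Gaussian, where $\phi,\phi',\phi''$ are $O(1)$. Fix $x$ and write $g=g^\perp+h\hat x$. Then
\[Q_M(g)=Q^\perp+2h\langle\ms A_M\hat x,g^\perp\rangle+(h^2-1)\hat x^T\ms A_M\hat x,\]
where $Q^\perp$ depends only on $g^\perp$. By Taylor expansion, $x$ satisfies the kept constraint with probability
\[p\Big(1+\frac{\chi\,\hat x^T\ms A_M\hat x}{\sigma_j}\,\E\phi'(Q^\perp/\sigma_j)+O(1/n)\Big).\]
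For regular $M$, Gaussian integration by parts shows that $\E\phi'(Q^\perp/\sigma_j)\to-\mathfrak m_{d,\vartheta}$. This limit is the mean of the value that the rule selects from $d$ standard normals, so $\mathfrak m_{d,\vartheta}\to\mathfrak m_d$ as $\vartheta\to\infty$.

Call $x$ \emph{typical} for $M$ if $|\hat x^TP_k(M)\hat x-(\chi j/n)^k|\le n^{-1/8}$ for all $k\le K$. Then $\chi\hat x^T\ms A_M\hat x=\xi_K'(j/n)+o(1)$. So the probability that $x$ survives $m$ steps, with $M$ always regular and $x$ always typical, is at most
\[p^m\exp\Big(-\Big(\mathfrak m_{d,\vartheta}\int_0^{\alpha_c}\sqrt{\xi_K'}-o(1)\Big)\sqrt n\Big).\]

It remains to treat atypical survivors. Let $\Theta'_I(G)$ be the probability that the rule selects $I$ from $G$, and fix $I$. In $G^I$, each difference $Q_M(g)-Q_{M^\perp}(g^\perp)$ is subexponential with norm $O(1)$ given bounded earlier rows, because $\|\ms A_M-\ms A_{M^\perp}\|_\HS\lesssim1$. So, on the bounded event and except with probability $e^{-\Omega(n^{1.1})}$, the absolute differences sum to at most $n^{1.1}$. Then $\Theta'_I(G^I)\le e^{O(n^{0.6})}\Theta'_I(G^\perp)$. Apply Lemma \ref{lem:Y}(3) given $G^\perp$ and use $\sum_I\Theta'_I(G^\perp)=1$. This shows that the probability that $G$ is bounded and $x$ is an atypical survivor is at most $p^me^{-\Omega(n^{3/4})}$. Now take $m=m_{\ms E_d-\eps}$ with $K,\vartheta$ large, and sum over $x$.
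\end{proof}

\subsection{Reduction of Theorem \ref{thm:criterion} to moment estimates}\label{sub:reduction}
Put $m=m_{y+\eps}$, and suppose that the theorem fails along a sequence of $n$. Then the event
\[\mc B=\{G\text{ is bounded},\ S(G)=\emptyset,\ Y_K(G)\ge-y\sqrt n\}\]
has probability at least $e^{-2Cn}$. Realize row $j$ of $G$ as $X(j)-X(j-1)$ for a Brownian motion $X$ in $\mathbb R^n$ with filtration $\mc F_s$. Let $\Q=\PP[\,\cdot\mid\mc B]$. Unless stated otherwise, $\E$ now refers to $\Q$.

By \cite{Fol85,Leh13}, there are an adapted process $u$ and a $\Q$-Brownian motion $B$ with $dX=u\,ds+dB$ and $\E\int_0^m|u|^2=2\log(1/\PP[\mc B])\le4Cn$. Moreover $\int_0^s\langle u,dB\rangle+\frac12\int_0^s|u|^2$ is the log-density of $\Q$ on $\mc F_s$, so it never exceeds $2Cn$. It follows that $\Q[\int_0^m|u|^2\ge8Cn]=o(1)$.

Let $w(s,h)=\PP[|h+\sqrt{1-s}Z|\le\kappa]$. For a cube point $x$ and $s\in[j,j+1)$, set
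\[h_x=\langle X(s)-X(j),\hat x\rangle,\quad\psi_x=\partial_h\log w(s-j,h_x),\quad a_x=\langle u,\hat x\rangle,\quad v_x=\psi_x-a_x.\]
The drift $\psi_x$ conditions a Brownian motion to end in $[-\kappa,\kappa]$, and $-a_x$ cancels $u$ in the direction $x$. With a killing time $T_x$ specified below, define
\begin{gather*}
L_x(s)=\exp\Big(\int_0^{s\wedge T_x}v_x\langle\hat x,dB\rangle-\frac12\int_0^{s\wedge T_x}v_x^2\Big),\qquad\nu_s(x)=2^{-n}L_x(s)\one_{s<T_x},\\
\mc E_x(s)=\int_0^{s\wedge T_x}a_x^2,\qquad\Lambda_x(s)=\frac1{\sqrt n}\int_0^{s\wedge T_x}a_xv_x.
\end{gather*}
Let $Z_s$ be the total mass of $\nu_s$.

Fix a small $\gamma>0$, and put $b=n^{1/2-2\gamma}$, $D=\lceil n^{1/2-\gamma}\rceil$, and $c_\star=\chi^2/2$. Fix $\eta_0>0$ with $\eta_0+2(1+\eta_0)\beta^2<1/2$. For $0<\eta\le\eta_0$ let
\[c(s)=\eta+(1+\eta)c_\star\frac{m-s}n,\qquad\ms K_s^\eta(x_1,x_2)=\omega\sum_{i=0}^D\frac{(c(s)\,\omega\zeta^2)^i}{i!},\qquad\omega=e^{-(\mc E_{x_1}(s)+\mc E_{x_2}(s))/D}.\]
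This kernel is positive semidefinite. Put $\mc P^\eta_s=\int\ms K_s^\eta\,d\nu_s^{\otimes2}$, and define the clock $\ms t(s)=n^{-1}\int_0^s(1+|u|^2)$.

\begin{definition}
The time $T_x$ is the first at which one of the following occurs.
\begin{itemize}
\item[(K1)] $\mc E_x$ reaches $b$.
\item[(K2)] The integral of $\psi_x^2$ within the current row reaches $\ell$.
\item[(K3)] The time is an integer and $2^{-n}L_x\ge e^{-\eps\sqrt n/4}$.
\item[(K4)] The clock reaches $C_1=\alpha_c+8C$, or $\mc P^{\eta_0}$ reaches $\log n$. This kills every $x$.
\end{itemize}
\end{definition}

Each $L_x$ is a martingale with all moments finite. Also $\omega=1-o(1)$, and $Z_s^2\le2\mc P^{\eta_0}_s\le2\log n$. For an integer $j\le T_x$, It\^o's formula for $\log w$ shows that $x$ satisfies the first $j$ constraints and that
\begin{equation}\label{eq:L}
L_x(j)\le p^{-j}e_x(j),\qquad e_x(j)=\exp\Big(-\int_0^ja_x\langle\hat x,dB\rangle-\frac12\mc E_x(j)\Big).
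\end{equation}
Since $S(G)=\emptyset$ under $\Q$, every $x$ has $T_x\le m$, and $\nu_m=0$.

\begin{lemma}\label{lem:moments}
If $\gamma$ is sufficiently small in terms of $\kappa$ and $C$, then the following hold.
\begin{enumerate}
\item For each fixed $\eta\le\eta_0$ we have $\sup_s\E\mc P_s^\eta\lesssim1$ and $\E\sum_s(\mc P^\eta_{s-}-\mc P^\eta_s)\le(1-2c(0))^{-1/2}+o(1)$.
\item For every $1$-Lipschitz $f\colon\mathbb R\to[0,1]$,
\[\E\int_0^m\Big|\int f(\Lambda_x)v_x\hat x\,d\nu_s\Big|^2ds\lesssim\sup_s\E\int f(\Lambda_{x_1})f(\Lambda_{x_2})\zeta^2\,d\nu_s^{\otimes2}+o(1).\]
\item $\E\int_0^m\int a_x^2\,d\nu_s\,ds=o(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Let $\Q^*$ be the law obtained by choosing $x$ uniformly and then sampling the path from $L_x(m)\Q$. Under $\Q^*$ the process $W=B-\int_0^{\cdot\wedge T_x}v_x\hat x$ is Brownian, and until $T_x$ we have $dh_x=\psi_x\,ds+\langle\hat x,dW\rangle$. The density of the path under $\Q^*$ is
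\[\widehat Z=2^{-n}\sum_xL_x(m)=1+\int_0^m\langle\ms g,dB\rangle,\qquad\ms g=\int v_x\hat x\,d\nu_s.\]
It\^o's formula for $Z_s^2$, together with $Z_m=0$, gives $\E\widehat Z^2=\E\sum_s(Z_{s-}^2-Z_s^2)$. Since $\ms K^\eta\ge1-o(1)$, Lemma \ref{lem:moments}(1) with $\eta\to0$ yields
\begin{equation}\label{eq:second}
\limsup\E\widehat Z^2\le(1-4\beta^2)^{-1/2}=e^{\xi(\alpha_c)}.
\end{equation}

\emph{Step 1: the planted point is killed by (K3).} Rule (K1) has $\Q^*$-probability $o(1)$ by Lemma \ref{lem:moments}(3), and so does (K2) by \eqref{eq:psi} below. Rule (K4) has $\Q$-probability $o(1)$, because reaching $\log n$ forces a jump of that size in Lemma \ref{lem:moments}(1). By \eqref{eq:second}, it has $\Q^*$-probability $o(1)$ as well.

So with high probability (K3) occurs at some time $j$. Write $\Lambda=\Lambda_x(m)$. We have $\log e_x(j)=-\sqrt n\Lambda-\int_0^ja_x\langle\hat x,dW\rangle-\frac12\mc E_x$, and the last two terms are $o(\sqrt n)$ with high probability. By \eqref{eq:L},
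\[\sqrt n\Lambda\le-(y+\eps/2)\sqrt n-(m-j)\log(1/p).\]
Also $\sqrt n|\Lambda|\le\sqrt{bm\ell}+b=o(n^{3/4})$. Hence
\begin{equation}\label{eq:killed}
\Q^*\big[\Lambda\le-y-\eps/2\text{ and }T_x\ge m-n^{3/4}\big]\to1.
\end{equation}

\emph{Step 2: identifying $\widehat Z$.} Let $\ms B$ be the matrix of increments of $B$, which is standard Gaussian under $\Q$. Under $\Q^*$, solve $dh=\psi\,ds+\langle\hat x,dW\rangle$ in every row, and call the resulting drift $\psi^\circ$. By pathwise uniqueness $\psi^\circ=\psi_x$ before $T_x$. The increments of $W+\int\psi^\circ\hat x$ form a planted matrix. By \eqref{eq:killed} and \eqref{eq:psi}, with high probability it differs from $\ms B$ by a rank-one matrix of norm $O((b+n^{3/4}\ell)^{1/2})=o(\sqrt n)$. By Lemma \ref{lem:Y}(1,4), $Y_K(\ms B)$ therefore converges under $\Q^*$ to $\mc N(\xi_K(\alpha_c),\xi_K(\alpha_c))$.

Let $\delta>0$. Take $\varphi$ to be a smooth, bounded, nondecreasing truncation of $t\mapsto e^{t-\xi_K(\alpha_c)/2}$ with bounded derivative. Expand the square below, using \eqref{eq:second} and the two normal limits. If $K\ge K_0(\delta)$ and the truncation is high enough, then for large $n$
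\begin{equation}\label{eq:identify}
\E\big(\widehat Z-\varphi(Y_K(\ms B))\big)^2\le\delta^2,\qquad\E\varphi'(Y_K(\ms B))\le1+\delta.
\end{equation}
This argument applies to any large $K$, not only the one defining $\mc B$. So $\widehat Z^2$ is uniformly integrable as $n\to\infty$.

\emph{Step 3: the mean of $\Lambda$.} Let $\ms N=\int_0^m\langle u,dB\rangle$. Then $\sqrt n\,\E^*\Lambda=\E\int\langle u,\ms g\rangle=\E[\widehat Z\ms N]$. Gaussian integration by parts gives
\[\E[\varphi(Y_K(\ms B))\ms N]=\E\big[\varphi'(Y_K(\ms B))\langle\nabla Y_K(\ms B),G-\ms B\rangle\big].\]
Since $\E\|G-\ms B\|_\HS^2\le4Cn$, Lemma \ref{lem:Y}(1) shows that the inner product equals $Y_K(G)-Y_K(\ms B)$ up to an error that is $O(1)$ in $L^1$. Now use $Y_K(G)\ge-y\sqrt n$, $\E\ms N^2\le4Cn$, and \eqref{eq:identify}. For $\delta$ small in terms of $y,\eps,C$,
\begin{equation}\label{eq:mean}
\E^*\Lambda\ge-y(1+\delta)-2\delta\sqrt C-o(1)\ge-y-\eps/4.
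\end{equation}

\emph{Step 4: uniform integrability.} For $t_0\ge0$ let $f(t)=\min(1,(t-t_0)_+)$. The chain rule, Cauchy--Schwarz, and Lemma \ref{lem:moments}(2) give
\[\sup_s\E^*(\Lambda_x(s)-t_0-1)_+\lesssim\Big(\sup_s\E\int f(\Lambda_{x_1})f(\Lambda_{x_2})\zeta^2\,d\nu_s^{\otimes2}+o(1)\Big)^{1/2}.\]
For $t_0=0$ the right side is $O(1)$. It follows that $\E\int f\,d\nu_s\lesssim1/t_0$ for general $t_0$. Since $Z_s\le\E[\widehat Z\mid\mc F_s]$, Step 2 gives $\limsup_n\sup_s\E(\int f\,d\nu_s)^2\to0$ as $t_0\to\infty$. For any $M>0$, the integral in the display is at most $M(\int f\,d\nu_s)^2+O(\mc P_s^{\eta_0}/M)$. Thus $\Lambda_+$ is uniformly integrable under $\Q^*$, and \eqref{eq:killed} contradicts \eqref{eq:mean}.
\end{proof}

\section{Preliminaries for the moment estimates}\label{sec:prelim}

\subsection{Gaussian box probabilities}
For a correlation matrix $\mathbf R$ of size $k\le4$, let $r(\mathbf R)$ be $p^{-k}$ times the probability that $\mc N(0,\mathbf R)$ lies in $[-\kappa,\kappa]^k$. This function is smooth near the identity. Its Hermite expansion begins
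\begin{equation}\label{eq:r}
r(\mathbf R)=1+c_\star\sum_{i<i'}R_{ii'}^2+O\big(\max_{i<i'}|R_{ii'}|^3\big).
\end{equation}
For $k=2$ we write $r(R)$, and $r(R)\ge1$. We use the following consequence of \cite[Lemma 3.11]{Alt22}, which is drawn from \cite{ALS21}; see also \cite[Lemma 3.1]{SS23}.

\begin{lemma}\label{lem:shape}
We have $4\beta^2<1$. For $0<|R|<1$ we have $\Ent(\frac{1+R}2)-\log2+\alpha_c\log r(R)<0$.
\end{lemma}

\subsection{Cycle statistics}
\begin{proof}[Proof of Lemma \ref{lem:Y}]
(1) Each derivative is a sum of words in $\widetilde M/\sqrt n$, $H/\sqrt n$, $H'/\sqrt n$ and their transposes. Apply H\"older's inequality for Schatten norms, and note that $\|M'\|_\op/\sqrt n$ has bounded moments.

We will use the following consequence of Gaussian concentration, applied to a Lipschitz extension. If one of our polynomials is $O(1/n)$-Lipschitz on bounded matrices, then outside a negligible event it is within $n^{-1/4}$ of its mean whenever $G$ is bounded. This survives a union bound over $I,J$.

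(2) Expand $P_k(G_I)$ as a sum over walks of length $2k$ in the complete bipartite graph on rows and columns. Averaging over $M'$ turns each monomial into a product of Hermite polynomials. So the entries lie in the Wiener chaos of order $2k$, and we may take $\ms v_I=\nabla\sum_{k\le K}\chi^k\tr P_k(G_I)/(4k^2)$.

Two walks give orthogonal terms unless they have the same multiset of edges. Walks that repeat a vertex, other than by closing up in the trace, form an $O(1/n)$ fraction. Counting simple cycles and paths gives
\[\E[\tr P_k(G_I)\tr P_k(G_J)]=2kt^k+O(1/n)\quad(k\ge1),\qquad\E\|P_k(G_I)\|_\HS^2=n(|I|/n)^k+O(1).\]
Integration by parts gives $\E\Gamma_{IJ}=\E Y(G_I)Y(G_J)$. Both quantities in (2) are $O(1/n)$-Lipschitz on bounded matrices by the bounds in (1), so concentration applies.

(3) Since $P_k(MO)=O^TP_k(M)O$ for orthogonal $O$, we may assume $\hat x$ is the last basis vector. Let $z$ be the last column of $\widetilde{G^I_J}$, and let $\ms G$ be $1/n$ times the product of the remaining columns with their transpose. For $k\ge1$, the quantities $\tr P_k(G_J^I)-\E[\tr P_k(G_J)\mid G^\perp]$ and $\hat x^TP_k(G_J^I)\hat x$ are the $M'$-averages of
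\[\tr(\ms G+zz^T/n)^k-\tr\ms G^k\qquad\text{and}\qquad z^T(\ms G+zz^T/n)^{k-1}z/n.\]
Here we used that a polynomial in independent variables of the form $g+\mathrm ig'$ has mean equal to its constant term. Both expressions are polynomials in the numbers $z^T\ms G^lz/n$. Their averages are $O(1)$, and $O(n^{-1/2})$-Lipschitz in $h$, when $|h|\lesssim\sqrt n$. As $h$ is a $1$-Lipschitz image of a Gaussian vector, they concentrate about their means given $G^\perp$ as required.

These conditional means are $O(1/n)$-Lipschitz in bounded $G^\perp$. Indeed, differentiating in a direction $H$ produces one factor $z^T\ms Cz/n$ with $\|\ms C\|_\HS\lesssim\|H\|_\HS/\sqrt n$, and $\E_z|z^T\ms Cz|^2\lesssim n\|\ms C\|_\HS^2$. Finally, averaging over the remaining columns sets $\ms G=0$. So both expressions have mean $\E(z^Tz/n)^k=(\chi t)^k+O(1/n)$.

(4) The first limit follows from Stein's lemma, since $\E|\Gamma_{[N][N]}-\xi_K(\alpha_c)|\to0$. The second then follows from (3).
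\end{proof}

\subsection{A single row}
We return to the setting of Section \ref{sub:reduction}. For Brownian motion conditioned to end in $[-\kappa,\kappa]$, we have $\int\psi\,dW+\frac12\int\psi^2=\log(w/p)\le\log(1/p)$. A time change gives
\begin{equation}\label{eq:psi}
\PP\Big[\int_0^1\psi^2\ge\ell\Big]\lesssim e^{-\ell/9}.
\end{equation}

Fix a tuple $\mathbf x=(x_1,\dots,x_k)$ with $2\le k\le4$, and abbreviate $\psi_{x_i}$ to $\psi_i$, and so on. Let $T=\min_iT_{x_i}$. Condition on $\mc F_j$, and suppose $T>j$. Let $\Q_{\mathbf x}$ be the measure that gives $B$ the drift $\sum_iv_i\hat x_i$ on $[j,T\wedge(j+1)]$. On this interval,
\begin{equation}\label{eq:tuple}
\prod_i\frac{L_i(s)}{L_i(j)}=\frac{d\Q_{\mathbf x}}{d\Q}\Big|_{\mc F_s}e^{V_s},\qquad V_s=\sum_{i<i'}R_{ii'}\int_j^sv_iv_{i'}.
\end{equation}
Put $U_s=\sum_{i<i'}R_{ii'}\int_j^s\psi_i\psi_{i'}$ and $\rho=\max_{i<i'}|R_{ii'}|$. Let $\ms e=\sum_i(\mc E_i(T\wedge(j+1))-\mc E_i(j))$.

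\begin{lemma}\label{lem:row}
Suppose $1/n\le\rho\le n^{-1/5}$. Let $\Omega$ be an adapted process on $[j,j+1)$ that vanishes from time $T$ on, and let $\osc\Omega=\sup_s|\Omega_s-\Omega_j|$. Then
\[\Big|\E_{\mathbf x}\int_j^{j+1}\Omega_se^{U_s}\psi_1\psi_2\,ds-c_\star R_{12}\Omega_j\Big|\lesssim\ell\Big(|\Omega_j|\big(\rho^2+\rho\sqrt{\E_{\mathbf x}\ms e}\big)+\E_{\mathbf x}\osc\Omega\Big).\]
\end{lemma}
\begin{proof}
Take $j=0$. Continue the $h_i$, the $\psi_i$, and the change of measure past $T$ with $u$ replaced by $0$. Stop at the first time $\sigma\le1$ at which some $\int\psi_i^2$ reaches $\ell$. The variable $F=\int_0^\sigma e^U\psi_1\psi_2$ is $O(\ell)$, and the integral in the lemma is $\Omega_0F+O(\ell\osc\Omega)$.

Under $\Q_{\mathbf x}$, the vector $(h_i)$ has noise covariance $\mathbf R$ and drift
\[\sum_{i'}R_{ii'}\psi_{i'}-\sum_{i'\ne i}R_{ii'}a_{i'}.\]
The term $a_i$ has cancelled. Removing the second sum costs relative entropy $O(\rho^2\E_{\mathbf x}\ms e)$. By Pinsker's inequality, it changes $\E_{\mathbf x}F$ by $O(\ell\rho\sqrt{\E_{\mathbf x}\ms e})$.

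After the removal, $(h_i)$ has density $e^{-U}\prod_i(w_i/p)$ relative to Brownian motion with covariance $\mathbf R$, where $w_i=w(s,h_i)$. So the mean of $F$ becomes
\[p^{-k}\,\E^{\mathrm{BM}}\int_0^\sigma w_1'w_2'\prod_{i>2}w_i\,ds,\]
where primes denote derivatives in $h$.

We may replace $\sigma$ by $1$ at a cost of $e^{-\Omega(\ell)}$. To see this, let $\sigma_i$ be the time at which $\int\psi_i^2$ reaches $\ell$. By \eqref{eq:psi}, the event $\{\sigma_i<1,\,|h_i(1)|\le\kappa\}$ has probability $O(e^{-\ell/9})$. For $i\le2$ this bounds $\E\int_{\sigma_i}^1(w_i')^2$, and Cauchy--Schwarz applies. For $i>2$, replace the martingale $w_i$ by its final value and apply Cauchy--Schwarz, using that $\int_0^1|w_1'w_2'|$ is bounded in $L^2$.

With $\sigma=1$, the expectation equals $\int_0^1(\partial_{12}r)(\mathrm{Id}+s(\mathbf R-\mathrm{Id}))\,ds$. By \eqref{eq:r} and smoothness, this is $c_\star R_{12}+O(\rho^2)$.
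\end{proof}

\section{Moment estimates}\label{sec:moments}

We now prove Lemma \ref{lem:moments}. Everything before its last paragraph is valid for any fixed $0<\gamma<1/20$.

\subsection{Large overlaps}
\begin{lemma}\label{lem:close}
For every integer $0\le j\le m$, we have $\E\int_{\zeta^2>D}\ms K_j^\eta\,d\nu_j^{\otimes2}\le e^{-\Omega(D)}$.
\end{lemma}
\begin{proof}
Since $\nu_j(-x)=\nu_j(x)$, assume $R=1-2\Delta/n\ge0$. We use $\ms K_j^\eta\le e^{c(j)\zeta^2}$ and $\ms K_j^\eta\le e^{O(D\log n)}$. Pairs with $\Delta<D$ contribute at most $e^{O(D\log n)-\eps\sqrt n/4}\E Z_j$ by (K3), which suffices.

For the other pairs, let $\widetilde\Q$ give $B$ the drift $-a_1\hat x_1-a_2\hat x_2$ until $T$. By \eqref{eq:L},
\[\E\nu_j(x_1)\nu_j(x_2)\le4^{-n}p^{-2j}e^{|R|b}\,\widetilde\Q[T>j,\text{ both points satisfy the first $j$ constraints}].\]
Under $\widetilde\Q$, the pair $(h_1,h_2)$ is a correlated Brownian motion with drift $-R(a_2,a_1)$. Fix a small $\eps_1>0$.

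Suppose $\Delta\ge\eps_1n$. The drift has squared Cameron--Martin norm $O(R^2b)$. By Girsanov and H\"older, the last probability is at most $(p^2r(R))^{j(1-\delta)}e^{O(R^2b/\delta)}$. Taking $\delta=R\sqrt{b/n}$ gives
\[\E\nu_j(x_1)\nu_j(x_2)\le4^{-n}r(R)^je^{O(\zeta\sqrt b)}.\]
For $R$ below a small constant, \eqref{eq:r} gives $r(R)^je^{c(j)\zeta^2}\le e^{c(0)\zeta^2}$. The proportion of pairs with a given $\zeta$ is at most $e^{-\zeta^2/2}$. Since $c(0)<1/2$ and $\zeta^2>D\gg b$, these pairs contribute $e^{-\Omega(D)}$. Larger $R$ contribute $e^{-\Omega(n)}$ by Lemma \ref{lem:shape}.

Now suppose $D\le\Delta<\eps_1n$. In each row write $(h_1\pm h_2)/2=W^\pm+\int\alpha^\pm$. Here $W^\pm$ are independent Brownian motions of variances $1-\Delta/n$ and $\Delta/n$, and each $(\alpha^\pm)^2$ has total integral at most $b$ over all rows. Condition on $W^-$ in all rows, and let $\kappa'=\kappa-\min(|W^-(1)|,\kappa/2)$. If both points satisfy the row, then almost surely $W^++\int\alpha^+$ ends inside the centered interval of half-width $\kappa'+\int|\alpha^-|$.

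Let $\varpi$ be the probability that a driftless continuation ends in the current interval, and let $\Psi$ be its logarithmic derivative in the position. Its logarithmic derivative in the half-width is at most $|\Psi|+2/\kappa$, because a Gaussian density is smallest at the far end of an interval. So for small $\delta$, the drift of $\varpi^{1-\delta}$ divided by its value is at most
\[|\Psi|(|\alpha^+|+|\alpha^-|)+2|\alpha^-|/\kappa-\delta\Psi^2/4\lesssim\big((\alpha^+)^2+(\alpha^-)^2\big)/\delta+\delta.\]
Take $\delta=\sqrt{b/n}$ and multiply over the rows. As $\varpi(0)\gtrsim1$, the conditional probability is at most $e^{O(\sqrt{nb})}\prod\varpi(0)$. The factors $\varpi(0)$ are independent with mean at most $p-\Omega(\sqrt{\Delta/n})$. Using $j\le\alpha_cn$, the pairs at distance $\Delta$ contribute at most
\[\binom n\Delta\exp\big(-\Omega(\sqrt{n\Delta})+O(\sqrt{nb}+D\log n)\big),\]
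which is $e^{-\Omega(\sqrt{nD})}$ for small $\eps_1$.
\end{proof}

\subsection{Second moment}
\begin{proof}[Proof of Lemma \ref{lem:moments}(1)]
We drop $\eta$ from the notation. Apart from a martingale and its downward jumps, $\mc P$ changes at rate $\int(\dot{\ms K}+\ms KRv_1v_2)\,d\nu^{\otimes2}$. The kernel $\ms KR$ is positive semidefinite. By Cauchy--Schwarz, this rate is at most the integral of
\begin{equation}\label{eq:drift}
\dot{\ms K}+(1+\eta/2)\ms KR\psi_1\psi_2+(1+2/\eta)\ms KRa_1a_2.
\end{equation}
We bound \eqref{eq:drift} for each pair and each row. Always $\dot{\ms K}\le0$ and $V\le4b$. So by \eqref{eq:tuple} and Lemma \ref{lem:close}, the pairs with $\zeta^2>D$ contribute at most $me^{O(b)-\Omega(D)}=o(1)$.

Suppose $0<\zeta^2\le D$; if $\zeta=0$ then \eqref{eq:drift} is nonpositive. The top term of the series defining $\ms K$ is an $o(1)$ fraction of the sum, so
\begin{equation}\label{eq:slack}
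-\frac{\dot{\ms K}}{\ms K}\ge\Big(1+\frac{3\eta}4\Big)c_\star R^2+\frac{1+\eta\zeta^2/2}D(a_1^2+a_2^2)\ge\Big(1+\frac{3\eta}4\Big)c_\star R^2+n^{\gamma/2}|R|(a_1^2+a_2^2).
\end{equation}
Define
\[\Omega_s=\ms K_se^{V_s-U_s}\one_{s<T},\qquad\Xi=\int_j^{T\wedge(j+1)}(-\dot{\ms K})e^V,\qquad\Xi'=\ms K_Te^{V_T}\one_{T\le j+1}.\]
After multiplication by $\nu_j(x_1)\nu_j(x_2)$, the quantities $\E_{\mathbf x}\Xi$ and $\E_{\mathbf x}\Xi'$ are the expected losses of this pair from $\dot{\ms K}$ and from killing. By \eqref{eq:slack}, the last term of \eqref{eq:drift} contributes $o(\E_{\mathbf x}\Xi)$.

For the middle term, note that $U=o(1)$ and
\[|\dot V-\dot U|\le n^{\gamma/2}|R|(a_1^2+a_2^2)+n^{-\gamma/2}|R|(\psi_1^2+\psi_2^2).\]
With \eqref{eq:slack} this gives $\Omega_s\le2\Omega_j$ and
\[\sup_{s<T}|\Omega_s-\Omega_j|\lesssim\Xi+\ell n^{-\gamma/2}|R|\Omega_j.\]
The same bound holds for $\osc\Omega$ after adding $\Xi'$. In particular, either $\Omega\ge\Omega_j/2$ until $T$, or $\Xi\gtrsim\Omega_j$. In either case
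\[R^2\Omega_j\ms e\lesssim(|R|+R^2b)\Xi\lesssim n^{-3\gamma}\Xi.\]
Insert these bounds into Lemma \ref{lem:row}, using $\sqrt{\E_{\mathbf x}\ms e}\le n^{-\gamma}+n^\gamma\E_{\mathbf x}\ms e$. The middle term then contributes at most
\[(1+\eta/2+o(1))c_\star R^2\Omega_j+o(\E_{\mathbf x}[\Xi+\Xi']).\]
On the other hand, \eqref{eq:slack} gives $\E_{\mathbf x}\Xi\ge(1+2\eta/3)c_\star R^2(\Omega_j-\E_{\mathbf x}\osc\Omega)$. So the total contribution of \eqref{eq:drift} is at most $o(\E_{\mathbf x}\Xi')$.

Summing over pairs and rows, for each integer $j$ we obtain
\[\E\mc P_j+(1-o(1))\,\E\sum_{s\le j}(\mc P_{s-}-\mc P_s)\le\mc P_0+o(1)\le(1-2c(0))^{-1/2}+o(1).\]
Within a row, $\ms K_se^{V_s}\lesssim\ms K_j$ if $\zeta^2\le D$, and the other pairs are covered by Lemma \ref{lem:close}. This extends the bound on $\E\mc P_s$ to all $s$. It also gives
\begin{equation}\label{eq:Kpsi}
\E\int_0^m\int\ms K_s\psi_1^2\,d\nu_s^{\otimes2}ds\lesssim n\ell.\qedhere
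\end{equation}
\end{proof}

The next lemma replaces $\psi_1\psi_2$ by its average. Let $l=\lceil\log n\rceil$ and $\ms L=2e^{10}l/\eta_0$. For a tuple, let $z=\max_{i<i'}\zeta_{ii'}^2$.

\begin{lemma}\label{lem:average}
Let $k\in\{2,4\}$, and let $F$ be a function on $k$-tuples with $|F|\le\max(1,z/\ms L)^l$. For any $1$-Lipschitz $f\colon\mathbb R\to[0,1]$ and any stopping time $\sigma\le m$,
\[\Big|\E\int_0^\sigma\int Ff(\Lambda_1)f(\Lambda_2)\big(R_{12}\psi_1\psi_2-c_\star R_{12}^2\big)\,d\nu_s^{\otimes k}ds\Big|\le n^{-1/5}.\]
\end{lemma}
\begin{proof}
If $z>\ms L$, then $|F|\lesssim n^{-10}\sum_{i<i'}\ms K^{\eta_0}(x_i,x_{i'})$. Such tuples contribute $\widetilde O(n^{-9})$, by \eqref{eq:Kpsi}, the bound $\E\int_0^m\int\psi_x^2\,d\nu_s\,ds\le m\ell$, and $Z^2\le2\mc P^{\eta_0}\le2\log n$.

If $z\le\ms L$, then $\rho=\widetilde O(n^{-1/2})$, so $U$ and $V$ are $o(1)$. We may assume $R_{12}\ne0$. Apply Lemma \ref{lem:row} to $\Omega_s=Ff(\Lambda_1)f(\Lambda_2)e^{V-U}\one_{s<T\wedge\sigma}$, for which
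\[\osc\Omega=\widetilde O\big(n^{-1/2}(\ms e+\sqrt{\ms e})+\one_{j<T\wedge\sigma<j+1}\big).\]
Also $\int_j^{j+1}\Omega_se^{U_s}ds=\Omega_j+O(\rho\ell+\osc\Omega)$. Using $\sqrt t\le n^{-1/4}+n^{1/4}t$, the error from this tuple and row is $\nu_j^{\otimes k}(\mathbf x)$ times
\[\widetilde O\big(n^{-5/4}+n^{-3/4}\E_{\mathbf x}\ms e+n^{-1/2}\Q_{\mathbf x}[j<T\wedge\sigma<j+1]\big).\]
Sum over tuples and rows using \eqref{eq:tuple}. We have $Z=\widetilde O(1)$ and $\E\int_0^m\int a_x^2\,d\nu_s\,ds\le b$, and the expected total mass killed is $1$. So the three terms sum to $\widetilde O(n^{-1/4}+n^{-3/4}b+n^{-1/2})$.
\end{proof}

Let $\mc A_q(s)$ be the positive semidefinite operator on $L^2(\nu_s)$ with kernel $\zeta^{2q+1}$. Since $\mc P^{\eta_0}\le\log n$, there is a constant $C_2\ge1$, depending only on $\eta_0$, such that
\begin{equation}\label{eq:apriori}
\|\mc A_q\|_\HS\le C_2^{q+1}q!\log n\qquad(q\le l).
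\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:moments}(2)]
Split $v_x=\psi_x-a_x$. The $\psi$-part is handled by Lemma \ref{lem:average} with $k=2$ and $F=1$. For the other part,
\[\Big|\int f(\Lambda_x)a_x\hat x\,d\nu_s\Big|^2\le n^{-1/2}\|\mc A_0\|_\op\int a_x^2\,d\nu_s.\]
By \eqref{eq:apriori}, the expected time integral of the right side is $\widetilde O(b/\sqrt n)=o(1)$.
\end{proof}

\subsection{Fourth moment}
The bound \eqref{eq:apriori} still allows $u$ to align with the planted point too well for (K1). We need to improve it by a power of $n$ in operator norm.

\begin{proof}[Proof of Lemma \ref{lem:moments}(3)]
Let $s_t$ be the time at which the clock reaches $t$, or $m$ if it does not. Put $N_q(t)=(\E\tr\mc A_q(s_t)^4)^{1/4}$.

The operator $\mc A_q$ has the same nonzero spectrum as the matrix $\ms M=\int\phi_x\phi_x^T\,d\nu$, where $\phi_x=(n^{-1/4}x)^{\otimes(2q+1)}$. Killing decreases $\tr\ms M^4$. For symmetric $\ms N$ we have $\tr(\ms M\ms N\ms M\ms N)\le\tr(\ms M^2\ms N^2)$. So the It\^o drift of $\tr\ms M^4$ is at most $6\tr(\mc A_q^3\mc N)$, where $\mc N$ has kernel $\zeta^{2q+1}Rv_1v_2$. In the semidefinite order on kernels,
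\[v_1v_2\preceq2\psi_1\psi_2+2a_1a_2\preceq2\psi_1\psi_2+2|u|^2R.\]
By the Schur product theorem, the drift is therefore at most
\[12\int(\zeta_{12}\zeta_{23}\zeta_{34}\zeta_{41})^{2q+1}R_{12}\psi_1\psi_2\,d\nu^{\otimes4}+\frac{12|u|^2}n\tr(\mc A_q^3\mc A_{q+1}).\]
For $4q+2\le l$, Lemma \ref{lem:average} replaces the first integral by $(c_\star/n)\tr(\mc A_q^3\mc A_{q+1})$, with total error at most $\ms L^{4q+2}n^{-1/5}$. Since $c_\star<1$, H\"older's inequality gives
\[N_q(t)^4\le N_q(0)^4+12\ms L^{4q+2}n^{-1/5}+12\int_0^tN_q^3N_{q+1}.\]
Differentiating the fourth root of the right side yields
\[N_q(t)\le N_q(0)+2\ms L^{q+1/2}n^{-1/20}+3\int_0^tN_{q+1}.\]
At time $0$ the measure is uniform, and every nonzero eigenvalue of $\mc A_q$ has multiplicity at least $n$. So $N_q(0)\le n^{-1/4}\|\mc A_q(0)\|_\HS$.

Normalize by $n_q=N_q/(C_2^{q+1}q!\log n)$, so that $n_q\le1$ by \eqref{eq:apriori}. Take $q_0=\lfloor\gamma_0\log n\rfloor$, where $\gamma_0$ is small in terms of $\eta_0$. For $q\le q_0$ we have $\ms L^q/q!\le(e\ms L/q_0)^{q_0}\le n^{1/100}$, and hence
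\begin{equation}\label{eq:hierarchy}
n_q(t)\le2^{-q_0}+3C_2(q+1)\int_0^tn_{q+1}.
\end{equation}

Suppose that for some $q_1\le q_0$ and $t_1\le C_1$, we have $n_q\le\delta=\widetilde O(2^{-q_1})$ on $[0,t_1]$ for all $q\le q_1$. This holds for $t_1=0$ and $q_1=q_0$. Let $t_1\le t\le t_1+1/(24C_2)$. The part of \eqref{eq:hierarchy} coming from $[0,t_1]$ is at most some $\delta'=\widetilde O(2^{-q_1})$ for $q<q_1$. Iterate \eqref{eq:hierarchy} on $[t_1,t]$ until the index reaches $q_1$, and there use $n_{q_1}\le1$. For $q\le q_1/2$ this gives
\[n_q(t)\le\delta'\sum_{i\ge0}\binom{q+i}i8^{-i}+\binom{q_1}q8^{q-q_1}\le2^{q+1}\delta'+2^{q_1}8^{q-q_1}=\widetilde O(2^{-q_1/2}).\]
So the hypothesis extends by a fixed amount of clock time, at the price of halving $q_1$. After $\lceil24C_1C_2\rceil$ steps we obtain $N_0(t)\le n^{-\gamma_1}$ for all $t\le C_1$. Here $\gamma_1>0$ depends only on $\kappa$ and $C$, and not on $\gamma$.

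Finally, $\int a_x^2\,d\nu_s\le n^{-1/2}|u|^2\|\mc A_0(s)\|_\op$. Hence
\[\E\int_0^m\int a_x^2\,d\nu_s\,ds\le\sqrt n\int_0^{C_1}N_0(t)\,dt\le C_1n^{1/2-\gamma_1},\]
which is $o(b)$ once $\gamma<\gamma_1/2$.
\end{proof}

\end{document}
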